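# Label Complexity Under Group-Conditional Prior Probability Shift: Pooling, Error Floors, and a Threshold in the Fairness Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcome prevalences shift within groups, Asiaee and Aryan (2026) show that a classifier's target risk is identifiable without target labels, and they use this to restore demographic parity. We determine how many source labels per group these two tasks require. Let there be $k$ groups, a classifier with $\mathrm{TPR}-\mathrm{FPR}\ge\kappa$ in each, and a target accuracy $\varepsilon$.

*First*, with unlimited unlabeled data, the number of labels per group needed to estimate the risk is, up to universal constants,
$$
\frac{1}{k\kappa^2\varepsilon^2}+\frac{\log^4(1/\varepsilon)}{\kappa^2\log^3(k/\varepsilon)}+\frac{\log(1/\varepsilon)}{\sqrt\kappa}.
$$
We also give the answer for every finite unlabeled sample size. Groupwise guarantees ask for $(\kappa\varepsilon)^{-2}$ labels.

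*Second*, a fixed number of labels per group leaves an error floor that no number of groups or unlabeled examples removes. We find its exact exponential rate.

*Third*, post-processing to parity tolerance $\delta$ with excess risk $\varepsilon$ has a threshold at $\delta=2\varepsilon$. Below it, the cost is the expression above. Above it, the cost increases by order $\delta/\varepsilon^2+\delta^2/(\kappa\varepsilon)^2$, which can be an exponential jump.

## 1 Introduction

Suppose a screening model serves thousands of groups, each defined by a clinic and a demographic category. Every group has a small archive of confirmed diagnoses, and prevalence has since moved differently in each. The operator wants to estimate the model's current error rate and to reset its thresholds fairly. Must every archive be large enough to reveal its own group's new prevalence?

Asiaee and Aryan (2026) study this setting, *group-conditional prior probability shift* (GPPS). They prove that target risk is identifiable, and that a plug-in estimate is consistent when the samples in every group grow (their Theorem 6.1 and Corollary 6.2). Their algorithm, TAP-GPPS, minimizes this estimate subject to a tolerance on demographic parity (DP). Applied within each group, label-shift guarantees (Lipton et al., 2018; Vaz et al., 2019) ask for order $(\kappa\varepsilon)^{-2}$ labeled and unlabeled examples per group.

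We show how far this requirement can be lowered. Risk is an average over groups, so noise in the prevalence estimates cancels and bias is the main obstacle. Exact DP inherits this advantage, because it leaves only one shared acceptance rate to choose. A sufficiently loose tolerance reintroduces one decision per group.

**Contributions.**

- **Matching bounds for risk estimation.** We characterize the labeled and unlabeled sample sizes needed, with no logarithmic gaps (Theorem 3.1). Averages of bounded groupwise estimates cannot attain these bounds in general (Proposition 3.3).
- **An error floor.** With $n$ labels per class and group, the best error as $k\to\infty$ is of order $\big((1-\sqrt\kappa)/(1+\sqrt\kappa)\big)^n$ (Theorem 3.2).
- **A threshold for fair post-processing.** We determine the label complexity on both sides of $\delta=2\varepsilon$ (Theorem 4.1).

Appendix A reviews earlier work and credits the techniques we use. Appendix B contains the proofs.

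## 2 Setup and Notation

### 2.1 Groups and Samples

There are $k$ groups of equal target mass. Under GPPS, the law $P_{a,y}$ of the features $X$ given group $a$ and label $y\in\{0,1\}$ is the same in source and target. These laws and the target prevalences $\pi_a\in[0,1]$ are unknown.

A fixed binary classifier $h$ has true and false positive rates $T_a$ and $F_a$. As in Theorem C.1 of Asiaee and Aryan, we assume a margin
$$J_a:=T_a-F_a\ge\kappa\quad\text{for all }a,$$
and we take $\kappa$ to be known. The target acceptance rate of $h$ is $r_a=F_a+\pi_aJ_a$. Its target risk is
$$
\mathcal R=\frac1k\sum_a\big[\pi_a(1-T_a)+(1-\pi_a)F_a\big]=\frac1k\sum_a\big[2F_a-r_a+(1-2F_a)\pi_a\big].\tag{1}
$$

In each group we observe $n$ source examples from each class and $m\ge1$ unlabeled target examples, all independent. We write $m=\infty$ when the target feature law of each group is known.

**Definition 2.1 (Minimax error).** Let $\mathcal E(n,m,k,\kappa)=\inf_{\widehat{\mathcal R}}\sup\mathbb E|\widehat{\mathcal R}-\mathcal R|$, where the supremum runs over all instances with margin $\kappa$.

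### 2.2 Threshold Rules and Demographic Parity

For post-processing we fix a score $f$ and take $m=\infty$, so that only labels are scarce. Each example then has a computable *rank* $V$. This is the target mass in its group with a higher score, plus a uniformly random fraction of the mass with an equal score. The rank is uniform on $[0,1]$ in each target group.

The threshold rule with acceptance rates $(\gamma_a)$ accepts when $V\le\gamma_a$. Let $G_{a,y}$ be the distribution function of $V$ in class $y$ of group $a$. Then $\pi_aG_{a,1}(\gamma)+(1-\pi_a)G_{a,0}(\gamma)=\gamma$, and the risk in group $a$ is the 1-Lipschitz function
$$
R_a(\gamma)=\pi_a+\gamma-2\pi_aG_{a,1}(\gamma).\tag{2}
$$
The *DP gap* of a classifier is the largest difference between two groups' target acceptance rates. Let $\mathcal H_\delta$ be the set of threshold rules with gap at most $\delta\in[0,1]$.

**Definition 2.2 (Label complexity of post-processing).** A learner may output any randomized classifier with DP gap at most $\delta$. Its *regret* is its expected target risk minus the least risk in $\mathcal H_\delta$. Let $n_\delta$ be the least $n$ such that, for every feature space, $f$ and $h$, some learner has regret at most $\varepsilon$ on all instances with margin $\kappa$.

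### 2.3 The Label Budget

Write $\log_+=\max\{0,\log\}$ and set
$$
\ell=\log(1/\varepsilon),\qquad K=k\min\{1,m\kappa^2\},\qquad L=\ell+\log_+K,
$$
$$
N_m=\frac1{k\kappa^2\varepsilon^2}+\frac{\ell^4}{\kappa^2L^3}+\frac{\ell}{\sqrt\kappa},\qquad \rho(\eta)=\frac{1-\sqrt\eta}{1+\sqrt\eta}.\tag{3}
$$
Except in Theorem 3.2, we assume $\kappa\le1/16$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small universal constant. The letters $c,C$ denote positive universal constants.

## 3 Limits of Label-Free Risk Estimation

The DP gap can be estimated from unlabeled data alone, since acceptance rates are observed directly. Labels and the margin matter for the risk.

**Theorem 3.1 (Sample complexity of target risk).** *For all $k\ge1$ and $1\le m\le\infty$:*

*(a) If $n\ge CN_m$ and $m\ge C/(k\kappa^2\varepsilon^2)$, then $\mathcal E\le\varepsilon$.*

*(b) If $n\le cN_m$ or $m\le c/(k\kappa^2\varepsilon^2)$, then $\mathcal E>\varepsilon$.*

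*Remark (More groups need fewer labels each).* For fixed $\varepsilon$ and $m=\infty$, the requirement is of order $\kappa^{-2}/\log^3(2k)+\kappa^{-1/2}$. It falls from $\kappa^{-2}$ to $\kappa^{-1/2}$ as $k$ grows, although the groups share no parameters. Once $k\ge C(\kappa\varepsilon)^{-3}$, one unlabeled example per group gives the same order of label complexity as infinitely many.

The last term of (3) reflects an error floor.

**Theorem 3.2 (Error floor).** *Let $0<\kappa<1$, $n\ge2$ and $1\le m\le\infty$. Then*
$$
\inf_k\mathcal E\ \ge\ \frac{1-\kappa}{2}\rho(\kappa)^n,\qquad \limsup_{k\to\infty}\mathcal E\ \le\ \rho(\kappa)^{n-1}.
$$

For example, take $\kappa=0.01$ and target error $0.01$. Then 19 labels per class and group never suffice, while 24 suffice given enough groups. Here $(\kappa\varepsilon)^{-2}=10^8$.

The usual plug-in estimators miss this gain.

**Proposition 3.3 (Bounded groupwise estimates).** *Let $\widehat{\mathcal R}=k^{-1}\sum_a\psi_a$, where $\psi_a\in[0,1]$ depends only on the data of group $a$. If its worst-case error is at most $\varepsilon$, then $n\ge c\ell/\kappa^2$, whatever $k$ and $m$ are.*

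This covers the plug-in risk built from any within-group prevalence estimate that lies in $[0,1]$.

## 4 Label Complexity of Fair Post-Processing

**Theorem 4.1 (Threshold in the fairness tolerance).** *Fix $\lambda\in(0,1]$. Up to factors depending only on $\lambda$,*
$$
n_\delta\asymp
\begin{cases}
N_\infty, & \delta\le(2-\lambda)\varepsilon,\\[4pt]
N_\infty+\dfrac{\delta}{\varepsilon^2}+\dfrac{\delta^2}{\kappa^2\varepsilon^2}, & \delta\ge(2+\lambda)\varepsilon.
\end{cases}
$$

*Remark (An exponential jump).* Fix $\kappa$ and let $k\ge\varepsilon^{-2}$. Tolerance $1.9\varepsilon$ needs $\Theta(\log(1/\varepsilon))$ labels per group. Tolerance $2.1\varepsilon$ needs $\Theta(1/\varepsilon)$, and removing the constraint needs $\Theta(1/\varepsilon^2)$. The cost rises because the benchmark $\mathcal H_\delta$ improves, and matching it requires information about individual groups.

The lower bounds use at most three feature values and a score that orders them correctly. They therefore apply even when the ranking of individuals is already optimal.

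## 5 Debiased Prevalence Estimation and Threshold Selection

Since $\pi_a=(r_a-F_a)/J_a$, the task is to estimate $1/J_a$ with little bias. Let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$. For $0<\eta<1$, define
$$
p(z)=\mathrm{Ch}_D\Big(\frac{1+\eta-2z}{1-\eta}\Big)\Big/\mathrm{Ch}_D\Big(\frac{1+\eta}{1-\eta}\Big),\qquad q(z)=\frac{1-p(z)}z .
$$
Then $q$ is a polynomial of degree $D-1$, and
$$
|1-zq(z)|=|p(z)|\le2\rho(\eta)^D\le2e^{-2D\sqrt\eta}\qquad(\eta\le z\le1).\tag{4}
$$

Let $n_0=\lfloor n/4\rfloor$, and let $e_j$ be the $j$th elementary symmetric polynomial. If $Z_1,\dots,Z_{n_0}$ are i.i.d. with mean $J$ and $g(z)=\sum_{j\le n_0}g_jz^j$, then
$$\mathcal U[g]=\sum_jg_j\binom{n_0}{j}^{-1}e_j(Z_1,\dots,Z_{n_0})$$
is unbiased for $g(J)$.

**Algorithm 1 (Debiased prevalence weights).** Set
$$
\omega=\max\Big\{2\ell,\ \min\Big\{\frac L{20},\frac{2\ell}{\sqrt\kappa}\Big\}\Big\},\quad D=\lceil\omega\rceil,\quad s=\kappa\Big(\frac{\omega}{2\ell}\Big)^2,\quad\eta=\frac{\kappa}{3s}.
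$$
In each group $a$:

1. Form four folds, each of $n_0$ pairs of a positive and a negative example. For each pair, let $Z$ be the value of $h$ on the positive minus its value on the negative.
2. Let $\tilde J$ be the mean of $Z$ on fold 1, and set $b=2\max\{\tilde J,s\}$.
3. On fold 2, compute $\widehat Q=\mathcal U[z\mapsto q(z/b)/b]$.
4. Output $\hat\pi_a=(\hat r_a-\tilde F_a)\widehat Q$. Here $\hat r_a$ is the empirical target acceptance rate and $\tilde F_a$ is the false positive rate on fold 3.

The weights $\hat\pi_a$ are not clipped and may lie far outside $[0,1]$.

**Proposition 5.1 (Bias and variance).** *Under the conditions of Theorem 3.1(a), every group satisfies $|\mathbb E\hat\pi_a-\pi_a|\le\varepsilon$ and $\operatorname{Var}\hat\pi_a\le k\varepsilon^2$.*

To estimate risk, insert these weights and the fold-4 rates into the first expression in (1). For exact DP, choose the common acceptance rate by minimizing $\gamma-2\widehat S(\gamma)$, where
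$$\widehat S(\gamma)=\frac1k\sum_a\hat\pi_a\widehat G_{a,1}(\gamma)$$
and $\widehat G_{a,y}$ is the empirical distribution function on fold 4. Appendix B.6 adds groupwise adjustments for larger $\delta$.

## 6 Discussion

**Practical implications.** Accurate prevalence estimates in each group are not needed for estimating overall risk or for post-processing under strict parity. Clipping each estimate before averaging can greatly increase the labels required. A looser parity tolerance yields its full accuracy benefit only if every group has enough labels to exploit it.

**Limitations and extensions.** The constants are not optimized, and we report no experiments. Reaching the $\kappa^{-1/2}$ regime takes exponentially many groups, necessarily so by Theorem 3.1. We assume equal group masses, and Theorem 4.1 assumes known target feature laws. It leaves open the window $\delta=(2+o(1))\varepsilon$.

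Asiaee and Aryan suggest treating continuous attributes stratum by stratum. By Theorem 3.2, such a scheme cannot be uniformly consistent with boundedly many labels per stratum, unless further assumptions link the strata.

## 7 Conclusion

Under GPPS, the labels needed per group for risk estimation are given by (3). The same budget is necessary and sufficient for post-processing under strict demographic parity. Once the tolerance exceeds twice the allowed excess risk, an additional cost appears that pooling across groups cannot reduce.

## Appendix A: Related Work

**Fairness under prior probability shift.** Biswas and Mukherjee (2021) study prior shift within groups. The risk decomposition, the margin condition and the search over a common acceptance rate are taken from Asiaee and Aryan (2026). Xian et al. (2023) and Hou and Zhang (2024) give finite-sample guarantees for fair post-processing, but do not address unknown target prevalences.

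**Label shift and quantification.** Lipton et al. (2018) and Garg et al. (2020) analyze prevalence estimators for one population. Vaz et al. (2019) and Maity et al. (2022) prove minimax bounds in that setting. The first term of (3) is the pooled form of the familiar parametric rate. GPPS is also a case of sparse joint shift (Chen et al., 2022; Tasche, 2023). To our knowledge, the other two terms of (3), their dependence on $m$, and Theorems 3.2 and 4.1 are new.

**Polynomial approximation and moment matching.** Our risk bounds use the method of Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2019). The last of these also builds priors from the best approximation of $1/x$. Carpentier et al. (2021) obtain a rate of the form $\log^2/\log^{3/2}$ for estimating a minimum Gaussian mean. The same endpoint behavior of Chebyshev polynomials produces our middle term. The two $\delta$-dependent lower bounds use Assouad's method.

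**Many small strata.** Lee and Weidner (2021) and Zeng et al. (2024) study treatment effects with few observations per stratum. There the denominator is a propensity score. Ours is a difference of two probabilities, so its sampling noise does not shrink as it approaches zero.

## Appendix B: Complete Proofs

### B.1 Proof of Proposition 5.1

We drop the group index. Note that $\kappa\le s\le1$, $\eta\le1/3$ and $D\ge2\ell$. Also
$$
\frac D{s^2}\le\frac{32\ell^4}{\kappa^2\omega^3}\le32\max\Big\{\frac{20^3\ell^4}{\kappa^2L^3},\frac{\ell}{8\sqrt\kappa}\Big\}.
$$
For large $C$ we therefore have $n_0s^2\ge100D$, and in particular $D\le n_0$. Put $x=J/b$ and $W=J\widehat Q$, so that $\mathbb E[W\mid b]=xq(x)=1-p(x)$.

**Step 1: conditional variance.** The statistic $\mathcal U[g]$ is the unique symmetric multi-affine function that agrees with $g$ on the diagonal. Hence
$$
\mathcal U[g]=\sum_j\frac{g^{(j)}(J)}{j!}\binom{n_0}j^{-1}e_j(Z_1-J,\dots,Z_{n_0}-J),
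$$
and these terms are orthogonal.

Suppose $x|q|\le M$ on the complex disc of radius $\alpha\ge1/6$ about $x$. Cauchy's estimate, with $\operatorname{Var}Z\le1$, $b\ge2s$ and $\binom{n_0}j\ge(n_0/j)^j$, gives
$$
\operatorname{Var}(W\mid b)\le M^2\sum_{j=1}^D\Big(\frac j{4n_0s^2\alpha^2}\Big)^j\le\frac{M^2}{n_0s^2\alpha^2}.\tag{5}
$$
The last step uses $D/(4n_0s^2\alpha^2)\le1/2$ and $\sum_jj2^{1-j}=4$.

From $|\mathrm{Ch}_D(w)|\le(2|w|+1)^D$ we get $|p(z)|\le(5+6|z|)^D$. For any $v\ge\max\{1,x\}$, the maximum principle on $|z|\le2v$ then gives $|q|\le(17v)^D/v$ there. Taking $\alpha=1$ and $M=(17v)^D$ yields
$$
\mathbb E[W^2\mid b]\le2(17v)^{2D}.\tag{6}
$$

**Step 2: the pilot estimate.** Let $v=\max\{1,J/s\}$, which is at least $x$. Let $\Omega$ be the event $|\tilde J-J|\le sv/2$. On $\Omega$, we have $b\in[2s,3s]$ if $J\le s$, and $b\in[J,3J]$ otherwise. In both cases $x\in[\eta,1]$.

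Hoeffding's inequality gives $\mathbb P(\Omega^c)\le2e^{-n_0s^2v^2/8}\le2e^{-12.5Dv^2}$. By (6),
$$
\mathbb E[(1+W^2)1_{\Omega^c}]\le6\big(289v^2e^{-12.5v^2}\big)^D\le6e^{-6D}\le6\varepsilon^{12}.\tag{7}
$$

**Step 3: bias.** Since $2D\sqrt\eta\ge4\ell/\sqrt3\ge2\ell$, (4) gives $|p(x)|\le2\varepsilon^2$ on $\Omega$. With (7),
$$|\mathbb EW-1|\le2\varepsilon^2+12\varepsilon^{12}\le\varepsilon.$$
Now $\hat\pi=BW$, where $B=(\hat r-\tilde F)/J$ is independent of $W$. The variable $B$ has mean $\pi$ and variance at most $\tau=(m^{-1}+n_0^{-1})/(4\kappa^2)$. This proves the bias bound, and also
$$\operatorname{Var}\hat\pi\le\tau\,\mathbb EW^2+\operatorname{Var}W.$$

**Step 4: variance when $L\le40\ell$.** Here $s=\kappa$ and $\eta=1/3$. On an ellipse with foci $\pm1$, the modulus of $\mathrm{Ch}_D$ is largest at the real vertices. So $|p|\le p(0)=1$ on the region $|z-\eta|+|z-1|\le1+\eta$.

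On $\Omega$, the disc of radius $1/6$ about $x$ lies in this region, and $|z|\ge x/2$ on the disc. Thus (5) applies with $M=4$. Together with (7), it gives
$$\mathbb E(W-1)^2\le\frac{576}{n_0\kappa^2}+5\varepsilon^4 .$$
As $n_0\kappa^2\ge100$, we have $\mathbb EW^2=O(1)$. Hence $\operatorname{Var}\hat\pi\le O(\tau)+5\varepsilon^4\le k\varepsilon^2$ for large $C$.

**Step 5: variance when $L>40\ell$.** Here $\omega\le L/20$ and $K=e^{L-\ell}$. Use (6) with $v=1$ on $\Omega$, and (7) on its complement, to get $\mathbb EW^2\le e^{7D}\le e^{7+0.35L}$.

Since $n_0\kappa^2\ge L^{-3}$ and $k/K=\max\{1,1/(m\kappa^2)\}$, we have $1+\tau\le(2+L^3)k/K$. Therefore
$$
\frac{\operatorname{Var}\hat\pi}{k\varepsilon^2}\le(2+L^3)e^{7-0.65L+3\ell}\le(2+L^3)e^{7-0.575L}\le1,
$$
because $L\ge40$. ∎

### B.2 Hard Instances

For discrete laws $P,Q$, write $\mathrm{TV}$ for total variation distance, and set
$$H^2=\sum(\sqrt P-\sqrt Q)^2,\qquad\Delta=\frac12\sum\frac{(P-Q)^2}{P+Q}.$$
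We use the standard inequalities $\mathrm{TV}^2\le H^2\le\chi^2$ and $H^2/2\le\Delta\le\min\{H^2,\mathrm{TV}\}$. We also use that $H^2$ is subadditive over products.

**Lemma B.1 (Moment matching).** *For $0<\kappa<s$ and an integer $D\ge0$, there are probability measures $\mu_0,\mu_1$ on $[\kappa,s]$ whose moments agree up to order $D$, with*
$$\int\frac\kappa J\,d(\mu_1-\mu_0)(J)=(1-\kappa/s)\,\rho(\kappa/s)^D.$$

*Proof.* For $w>1$, the best uniform approximation of $1/(w-x)$ on $[-1,1]$ by polynomials of degree at most $D$ has error $(w-\sqrt{w^2-1})^D/(w^2-1)$. This is Chebyshev's formula (Timan, 1963, §2.11). After an affine change of variable, the error for $\kappa/J$ on $[\kappa,s]$ is $E=\frac12(1-\kappa/s)\rho(\kappa/s)^D$.

The optimal residual takes the values $\pm E$ alternately at $D+2$ points $J_i$. The weights $1/\prod_{j\ne i}(J_i-J_j)$ alternate in sign and annihilate polynomials of degree at most $D$. Normalize their positive and negative parts to probability measures. These have matching moments, and their integrals of $\kappa/J$ differ by $2E$. ∎

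For $t\in[4\kappa,1]$, a *group of type $t$* has $X\in\{0,1\}$, $h=f=X$, and
$$F=\tfrac14,\qquad T=\tfrac14+\kappa/t,\qquad\pi=t.$$
Its acceptance rate is $r=\frac14+\kappa$ for every $t$, so unlabeled data reveal nothing about the type. By (1), its risk is $\frac14-\kappa+t/2$. Since $T\in[\frac14,\frac12]$, the labeled data of types $t$ and $t'$ satisfy
$$
H^2\le6n\kappa^2(1/t-1/t')^2.\tag{8}
$$
Put $t^*=\frac12-2\kappa\in[\frac38,\frac12]$.

**Lemma B.2 (Indistinguishable priors).** *Let $L'\ge\ell$ and $n\le c_1\max\{\ell^4/(\kappa^2L'^3),\ \ell/\sqrt\kappa\}$, where $c_1$ is a small universal constant. There are priors $\nu_0,\nu_1$ on types with means $t^*-d$ and $t^*+d$, where $d\ge\varepsilon^{1/4}/22$. The induced laws $M_0,M_1$ of one group's labeled data satisfy $\mathrm{TV}(M_0,M_1)\le e^{-L'}$.*

*Proof.* We first draw $J=\kappa/t$ from the measures of Lemma B.1.

If $n\le\ell/(24\sqrt\kappa)$, take $s=1/4$ and $D=n$. Every data probability is a polynomial in $J$ of degree at most $n$, so the two mixtures coincide.

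Otherwise, provided $c_1<1/24$, we have $n\le c_1\ell^4/(\kappa^2L'^3)$, and hence $(\sqrt\kappa L'/\ell)^3\le24c_1$. Take $D=\lceil L'\rceil$ and $s=576\kappa L'^2/\ell^2$. For small $c_1$, we have $s\le1/4$ and $ns^2\le L'/200$.

The density of $\mathrm{Ber}(\frac14+J)^n$ with respect to $\mathrm{Ber}(\frac14)^n$ is $\sum_j(4J/\sqrt3)^je_j(\chi)$, where $\chi$ lists the standardized observations. The $e_j(\chi)$ are orthogonal with squared norms $\binom nj$. By Cauchy–Schwarz and moment matching,
$$
4\,\mathrm{TV}^2\le\sum_{j>D}\binom nj\Big(\frac{16s^2}3\Big)^j\le\sum_{j>D}\Big(\frac{15ns^2}j\Big)^j\le\sum_{j>D}e^{-2j}\le e^{-2L'}.
$$

In both cases, $\kappa/s\le1/4$ and $D\sqrt{\kappa/s}\le\ell/12$. Since $\rho(\eta)\ge e^{-3\sqrt\eta}$ for $\eta\le1/4$, the two mean types differ by at least $\frac34\varepsilon^{1/4}$.

Let $\bar\mu$ be the midpoint of these means. Mix each prior, with weight $1/8$, with the point mass at $(8t^*-\bar\mu)/7\in[\frac27,\frac47]$. This centers the means at $t^*$, gives $d\ge\frac3{64}\varepsilon^{1/4}$, and does not increase $\mathrm{TV}$. ∎

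### B.3 Proof of Theorem 3.1

**Part (a).** Let $\hat T_a,\hat F_a$ be the fold-4 rates, and set $\widehat{\mathcal R}=k^{-1}\sum_a[\hat\pi_a(1-\hat T_a)+(1-\hat\pi_a)\hat F_a]$. Then
$$
\widehat{\mathcal R}-\mathcal R=\frac1k\sum_a(\hat\pi_a-\pi_a)(1-T_a-F_a)+\frac1k\sum_a\big[(1-\hat\pi_a)(\hat F_a-F_a)-\hat\pi_a(\hat T_a-T_a)\big].
$$
By Proposition 5.1 and independence, the first average has second moment at most $2\varepsilon^2$. The second is centered given the weights, and has second moment at most $(4+k\varepsilon^2)/(2kn_0)\le3\varepsilon^2$. The expected error is thus at most $4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ increases the sample requirements by at most a constant factor.

**Part (b).** Suppose two priors on instances give mean risks that differ by $g$, and that under each prior $\mathcal R$ has standard deviation at most $v$. The triangle inequality gives
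$$
\mathcal E\ge\tfrac g2(1-\mathrm{TV})-v,\tag{9}
$$
where $\mathrm{TV}$ compares the two laws of all the data.

*Too few unlabeled examples.* Give every group $F=\frac14$ and $T=\frac14+\kappa$, with common prevalence $\frac12\pm10\varepsilon$. Then $g\ge8\varepsilon$, $v=0$ and $\mathrm{TV}^2\le6km(20\kappa\varepsilon)^2$. So $\mathcal E>\varepsilon$ when $m\le c/(k\kappa^2\varepsilon^2)$.

Now assume $n\le cN_m$.

*The first term of $N_m$ is largest.* Give all groups the same type $t^*\pm20\varepsilon$. Then $g=20\varepsilon$ and $v=0$. By (8), $\mathrm{TV}^2=O(kn\kappa^2\varepsilon^2)=O(c)$, so $\mathcal E>\varepsilon$.

*Another term is largest.* Both other terms are at most $\ell/\kappa^2$, so $k\ge1/(\ell\varepsilon^2)\ge1/\varepsilon$. Apply Lemma B.2 with $L'=L$.

Under hypothesis $i\in\{0,1\}$, generate the groups independently as follows. Draw a fair bit $\sigma$ and then $t\sim\nu_\sigma$. Use the class-conditional laws of type $t$. Set the target prevalence to $t$ if $\sigma=i$, and to $0$ otherwise.

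The acceptance rate has the same law under both hypotheses, so (1) gives $g=d/2$. Also $v\le1/(2\sqrt k)\le\sqrt\varepsilon/2$.

Let $Q_0,Q_1$ be the laws of the unlabeled data when $r=\frac14$ and $r=\frac14+\kappa$. One group's data have law
$$P_i=\tfrac12(M_i\otimes Q_1+M_{1-i}\otimes Q_0).$$
Thus $P_1\pm P_0=\frac12(M_1\pm M_0)\otimes(Q_1\pm Q_0)$, and the divergence factorizes:
$$
\Delta(P_0,P_1)=\Delta(M_0,M_1)\,\Delta(Q_0,Q_1)\le6e^{-L}\min\{1,m\kappa^2\}.
$$
For all $k$ groups together, $\mathrm{TV}^2\le12Ke^{-L}\le12\varepsilon$. For small $\varepsilon_0$, (9) gives $\mathcal E\ge\varepsilon^{1/4}/176-\sqrt\varepsilon/2>\varepsilon$. ∎

### B.4 Proof of Theorem 3.2

For the lower bound, apply Lemma B.1 with $s=1$ and $D=n$. Take binary $X$ with $h=X$. Draw the $J_a$ independently from $\mu_i$, and set $F_a=0$, $T_a=J_a$ and $\pi_a=\kappa/J_a$.

Then $r_a=\kappa$, and the data have the same law for $i=0$ and $i=1$. Any estimator therefore has the same mean under both priors. By (1), the mean risks differ by $(1-\kappa)\rho(\kappa)^n$, which proves the bound.

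For the upper bound, take $\eta=\kappa$ and $D=n-1$ in (4). Consider
$$
\Phi(T,F,r)=2F-r+(1-2F)\Big[\frac12+\Big(r-\frac{T+F}2\Big)q(T-F)\Big].
$$
The bracket equals $\pi-(\pi-\frac12)p(J)$, so $\Phi$ is within $\rho(\kappa)^{n-1}$ of the group's risk.

The polynomial $\Phi$ has degree at most $n$ in each of $T$ and $F$, and degree one in $r$. Replacing each monomial by a product of distinct observations gives an unbiased estimator, bounded in terms of $n$ and $\kappa$. The variance of its average over groups tends to zero uniformly as $k\to\infty$. ∎

### B.5 Proof of Proposition 3.3

Suppose $n\le c_1\ell/\kappa^2$. Apply Lemma B.2 with $L'=\ell$, and draw types independently from $\nu_0$ or from $\nu_1$. The mean of each $\psi_a$ changes by at most $e^{-\ell}=\varepsilon$ between the priors. The mean risk changes by $d>3\varepsilon$. Under one of the priors, the expected error therefore exceeds $\varepsilon$. ∎

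### B.6 Proof of Theorem 4.1: Upper Bounds

**Step 1: the common acceptance rate.** Let $S(\gamma)=k^{-1}\sum_a\pi_aG_{a,1}(\gamma)$. We claim that $n\ge CN_\infty$ implies
$$
\mathbb E\sup_\gamma|\widehat S(\gamma)-S(\gamma)|=O(\varepsilon).\tag{10}
$$

For real weights $w_i$, nondecreasing functions $g_i:[0,1]\to[0,1]$ and independent random signs $\zeta_i$,
$$
\mathbb E\sup_\gamma\Big|\sum_i\zeta_iw_ig_i(\gamma)\Big|\le C\|w\|_2.\tag{11}
$$
To see this, put $\Gamma=\sum_iw_i^2g_i$. The vectors $(w_ig_i(\gamma))_i$ at $\gamma$ and $\gamma'$ have squared distance at most $|\Gamma(\gamma)-\Gamma(\gamma')|$. So $1+u^{-2}$ balls of radius $u\|w\|_2$ cover them. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the left side of (11) by a constant times $\|w\|_2\int_0^1\sqrt{\log(2+2u^{-2})}\,du$, and this integral is finite.

Now write
$$
\widehat S-S=\frac1k\sum_a(\mathbb E\hat\pi_a-\pi_a)G_{a,1}+\frac1k\sum_a(\hat\pi_a-\mathbb E\hat\pi_a)G_{a,1}+\frac1k\sum_a\hat\pi_a(\widehat G_{a,1}-G_{a,1}).
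$$
The first term is at most $\varepsilon$ in absolute value. By symmetrization and (11), the second has expected supremum $O\big(k^{-1}(\sum_a\operatorname{Var}\hat\pi_a)^{1/2}\big)=O(\varepsilon)$. The same argument, conditional on the weights, bounds the third by $O\big(\sqrt{(4+k\varepsilon^2)/(kn_0)}\big)=O(\varepsilon)$. This proves (10).

By (2), minimizing $\gamma-2\widehat S(\gamma)$ has regret $O(\varepsilon)$ against $\mathcal H_0$.

**Step 2: $\delta\le(2-\lambda)\varepsilon$.** Take any rule in $\mathcal H_\delta$ and move all its rates to the midpoint of their range. Since each $R_a$ is 1-Lipschitz, the risk rises by at most $\delta/2$. It therefore suffices to achieve regret $\lambda\varepsilon/2$ against $\mathcal H_0$. Step 1 does so with $O_\lambda(N_\infty)$ labels.

**Step 3: general $\delta>0$.** Write the rates as $\gamma+u_a$, with $\gamma\in[0,1-\delta]$ and $u_a\in[0,\delta]$. For a distribution function $G$, put $G[\gamma,u]=G(\gamma+u)-G(\gamma)$. By (2),
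$$
I_a(\gamma,u):=R_a(\gamma+u)-R_a(\gamma)=u-2\pi_aG_{a,1}[\gamma,u]=2(1-\pi_a)G_{a,0}[\gamma,u]-u.
$$

Let $\tilde\pi_a$ minimize $|t\hat T_a+(1-t)\hat F_a-r_a|$ over $t\in[0,1]$. Then
$$\kappa|\tilde\pi_a-\pi_a|\le2\max\{|\hat T_a-T_a|,|\hat F_a-F_a|\},$$
so $\mathbb E|\tilde\pi_a-\pi_a|=O(1/(\kappa\sqrt n))$.

Define $\hat I_a$ by substituting $\tilde\pi_a$ and $\widehat G_{a,y}$ into the class-1 expression if $\tilde\pi_a\ge\frac12$, and into the class-0 expression otherwise. Clip the result to $[-\delta,\delta]$. The learner minimizes, to within $\varepsilon$,
$$\gamma-2\widehat S(\gamma)+\frac1k\sum_a\hat I_a(\gamma,u_a).$$

Each window $[\gamma,\gamma+\delta]$ lies in one of at most $1/\delta$ blocks $[j\delta,(j+2)\delta]$. Let $O_{a,j}$ be the oscillation of $\widehat G_{a,y}-G_{a,y}$ on block $j$, summed over the classes $y$ with target prevalence at least $1/4$. Such a class gives the block mass at most $8\delta$.

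Condition on the number $M$ of that class's sample points in the block. By the Dvoretzky–Kiefer–Wolfowitz inequality, an empirical distribution function on $M\ge1$ points has expected squared uniform error at most $1/M$. Since $\operatorname{Var}M\le\mathbb EM\le8\delta n_0$, it follows that $\mathbb EO_{a,j}^2=O(\delta/n)$.

For every window in block $j$,
$$|\hat I_a-I_a|\le8\delta|\tilde\pi_a-\pi_a|+2O_{a,j}.$$
If $|\tilde\pi_a-\pi_a|>1/4$, this follows from clipping. Otherwise the selected class has prevalence at least $1/4$, so it gives the window mass at most $4\delta$, and the bound follows from the formula for $I_a$.

Put $\bar O_j=k^{-1}\sum_aO_{a,j}$. Independence across groups gives
$$
\mathbb E\max_j\bar O_j\le\max_j\mathbb E\bar O_j+\Big(\sum_j\operatorname{Var}\bar O_j\Big)^{1/2}=O\Big(\sqrt{\frac\delta n}+\frac1{\sqrt{kn}}\Big).
$$
Together with (10), this bounds the regret by
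$$O\Big(\varepsilon+\frac{\delta}{\kappa\sqrt n}+\sqrt{\frac\delta n}+\frac1{\sqrt{kn}}\Big).$$
Rescaling $\varepsilon$ by a constant gives the stated upper bound. ∎

### B.7 Proof of Theorem 4.1: Lower Bounds

**Step 1: risk in a group of type $t$.** Let $r=\frac14+\kappa$. Suppose a classifier accepts with probability $u$ at $X=1$ and $v$ at $X=0$. Its acceptance rate is $\gamma=ru+(1-r)v$, and its risk is
$$t+\gamma(1-2t)-2\kappa(1-t)(u-v).$$
We have $u-v\le\Lambda(\gamma):=\min\{\gamma/r,(1-\gamma)/(1-r)\}$, with equality for the threshold rule. Setting $\phi(\gamma)=\gamma-\kappa\Lambda(\gamma)$, the risk is therefore at least
$$
t+4\kappa\big(\gamma-r\Lambda(\gamma)\big)-2(t-t^*)\phi(\gamma)\ \ge\ t-2(t-t^*)\phi(\gamma).\tag{12}
$$
Threshold rules with $\gamma\le r$ attain the right side. The function $\phi$ is 2-Lipschitz and takes values in $[0,1]$. Also $\phi(0)=0$, $\phi(r)=\frac14$, and $\phi(\gamma)\ge(1-4\kappa)\gamma$ on $[0,r]$.

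**Step 2: the term $N_\infty$.** Under hypotheses 0 and 1, draw types $t_a$ independently from priors with means $t^*-d$ and $t^*+d$. Let $\gamma_a$ be the learner's acceptance rates. Let $\bar t$ and $\bar\phi$ be the averages of $t_a$ and $\phi(\gamma_a)$.

These two sequences have ranges at most $1$ and $2\delta$, so their empirical covariance is at most $\delta/2$. By (12), the learner's risk is at least $\bar t-2(\bar t-t^*)\bar\phi-\delta$.

Compare with the common rate $0$ under hypothesis 0, and with the common rate $r$ under hypothesis 1. Since $\mathbb E|\bar t-\mathbb E\bar t|\le1/(2\sqrt k)$, the two regrets are at least
$$2d\,\mathbb E_0\bar\phi-\delta-k^{-1/2}\qquad\text{and}\qquad2d\big(\tfrac14-\mathbb E_1\bar\phi\big)-\delta-k^{-1/2}.$$
Their average is at least
$$
d\big(\tfrac14-\mathrm{TV}\big)-\delta-k^{-1/2}.\tag{13}
$$

For point-mass priors, the last two terms are absent. Taking $d=20\varepsilon$ and using (8) shows that $n_\delta\ge c/(k\kappa^2\varepsilon^2)$ for every $\delta$.

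If another term of $N_\infty$ is largest, then $k\ge1/\varepsilon$, as in B.3. Suppose $\delta\le\sqrt\varepsilon$ and $n\le cN_\infty$. Lemma B.2 with $L'=\ell+\log k$ gives $\mathrm{TV}\le\varepsilon$ for all the data. Then (13) is at least $\varepsilon^{1/4}/176-2\sqrt\varepsilon>\varepsilon$.

If instead $\delta>\sqrt\varepsilon$, the last two terms of $N_\infty$ are at most $\ell/\kappa^2\le\delta^2/(\kappa\varepsilon)^2$, and Step 4 covers them.

For the remaining steps, assume $\delta\ge(2+\lambda)\varepsilon$. Put $\delta'=\min\{\delta,\frac14\}$, so that $\delta'\ge(2+\lambda)\varepsilon$ and $\delta'\ge\delta/4$. Let $\sigma_a$ be independent random signs. Below, $\mathrm{TV}$ compares the data laws given $\sigma_a=1$ and $\sigma_a=-1$, which differ only in group $a$.

**Step 3: the term $\delta/\varepsilon^2$.** Let $\theta=(2+\lambda/2)\varepsilon/\delta'\le1$. Give each group three feature values:

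| Score | Target mass | Target probability of $Y=1$ |
|---|---|---|
| high | $(1-\delta')/2$ | $1$ |
| middle | $\delta'$ | $(1+\sigma_a\theta)/2$ |
| low | $(1-\delta')/2$ | $0$ |

This table determines the class-conditional laws, and the target feature law does not depend on $\sigma_a$. Let $h$ accept only the high value, so its margin is at least $3/5$.

The Bayes classifier lies in $\mathcal H_\delta$. A wrong decision at the middle value costs $\theta\delta'$ in that group. So the regret is at least
$$\tfrac12\theta\delta'(1-\mathrm{TV})=(1+\lambda/4)\,\varepsilon\,(1-\mathrm{TV}).$$

Within either class, flipping $\sigma_a$ moves the probability of the middle value between $p_\pm=\delta'(1\pm\theta)/(1\pm\theta\delta')$. We have $p_+-p_-\le2\theta\delta'$ and $\delta'\le p_+\le\frac12$. Hence
$$\mathrm{TV}^2\le16n\theta^2\delta'\le100n\varepsilon^2/\delta'.$$
Regret at most $\varepsilon$ forces $\mathrm{TV}\ge\lambda/5$, so $n=\Omega_\lambda(\delta/\varepsilon^2)$.

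**Step 4: the term $\delta^2/(\kappa\varepsilon)^2$.** Let $\beta=\lambda/200$. If $\kappa>\beta$, this term is at most $\beta^{-2}\delta/\varepsilon^2$. If $k^{-1/2}>\beta\delta$, it is at most $\beta^{-2}/(k\kappa^2\varepsilon^2)$. Both cases are already covered, so assume that neither holds.

Set $d=(1+\lambda/4)\varepsilon/\delta'\le\frac12-\frac\lambda{12}$. Give group $a$ the type
$$t_a=t^*+\sigma_ad\in[\lambda/24,1]\subset[4\kappa,1].$$
The rule with rates $\delta'\,1\{\sigma_a=1\}$ lies in $\mathcal H_\delta$. By Step 1, its expected risk is at most $t^*-(1-4\beta)d\delta'$.

For the learner, write $\phi(\gamma_a)=\phi(\gamma_1)+\xi_a$, where $|\xi_a|\le2\delta$. Then $\mathbb E[\sigma_a\xi_a]\le2\delta\,\mathrm{TV}$ and $\mathbb E|k^{-1}\sum_a\sigma_a|\le k^{-1/2}$. By (12), its expected risk is at least
$$t^*-2d\big(k^{-1/2}+2\delta\,\mathrm{TV}\big).$$
If $\mathrm{TV}\le\beta$, the regret is therefore at least
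$$(1-28\beta)\,d\delta'=(1-28\beta)(1+\lambda/4)\,\varepsilon>\varepsilon.$$
So a successful learner needs $\mathrm{TV}>\beta$. By (8), $\mathrm{TV}^2=O_\lambda(n\kappa^2d^2)$, which gives $n=\Omega_\lambda\big(\delta^2/(\kappa\varepsilon)^2\big)$. ∎
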